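\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathcal{F}_q}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\step}[1]{\medskip\par\noindent\textit{#1}:}

\begin{document}

\title{A First-Moment Proof for Computing the Sum of Sources over a Classical-Quantum MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atif, Padakandla and Pradhan gave a single-letter condition under which the sum of two correlated memoryless sources over a finite field can be recovered across a classical-quantum multiple access channel with finite input alphabets and a finite-dimensional output. We give a short, self-contained proof of their theorem. Averaging over the bias vectors of a nested coset code bounds the success probability from below by the mean of a single ratio. The inequality of arithmetic and geometric means then reduces this ratio to three first moments. The proof needs no covering lemma, no joint typicality analysis of the senders' codewords, no Hayashi--Nagaoka inequality and no separate source code. Its only limit theorem is the weak law of large numbers.
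\end{abstract}

\section{Introduction}
\label{sec:intro}

How much classical information can a receiver extract from quantum states chosen by a sender? Holevo \cite{Holevo} and Schumacher and Westmoreland \cite{SW} settled this question for the classical-quantum (CQ) point-to-point (PTP) channel, and Winter \cite{Winter} settled it for the CQ multiple access channel (MAC). In both problems the receiver wants everything that was sent. A receiver that wants only a function of the senders' data can sometimes make do with a weaker channel.

The basic case is the sum. Two senders observe the components of an independent and identically distributed (IID) source $(S_1,S_2)$ over a finite field $\F$. They share a CQ-MAC with finite input alphabets and a finite-dimensional output $Y$. The main theorem of Atif, Padakandla and Pradhan \cite[Thm.~2]{APP} states that $S_1+S_2$ can be recovered with vanishing error probability if
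\begin{equation}
\label{eq:condition}
H(S_1+S_2)<\min\{H(V_1),H(V_2)\}-H(V_1+V_2|Y)
\end{equation}
for some independent pairs $(V_1,X_1)$ and $(V_2,X_2)$, where $V_j\in\F$ and $X_j$ is the channel input of sender $j$. This extends the classical results of K\"orner and Marton \cite{KM}, Nazer and Gastpar \cite{NG}, and Padakandla and Pradhan \cite{PP}.

The main difficulty comes from non-uniform $V_1$ and $V_2$. Each sender must then select a suitable word from a coset of a shared linear code, and the selection couples the transmitted words to each other and to the rest of the code. Even for classical channels, the typicality analysis of this coupling is delicate \cite{Lim}. The proof in \cite{APP} uses a K\"orner--Marton source code, a covering lemma for coset codes, joint typicality of the two selected words, independence of triples of codewords, the Hayashi--Nagaoka inequality \cite{HN}, and a pinching lemma based on gentle measurement. Hayashi and V\'azquez-Castro \cite{HV} proved the channel coding part for uniform inputs, where no selection is needed. The extensions in \cite{Sohail,Padakandla} keep the typicality encoder. Gouiaa and Padakandla \cite{GP}, who decode a sum of codewords over an interference channel, replace it by a likelihood encoder in order to analyze the selection and the decoder separately.

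In this work we prove \eqref{eq:condition} from first moments alone. The only property of the random generator matrices that we use is that a fixed nonzero combination of their rows is uniformly distributed. We never have to prove, as a separate step, that a coset contains a suitable word or that the selected words have approximately the intended distribution.

The proof draws on known ideas. The likelihood encoder appears in \cite{YAG,CS}, and with coset codes in \cite{GP}. Writing the success probability as a ratio and bounding it by convexity is the method of Yassaee, Aref and Gohari \cite{YAG}, which Beigi and Gohari \cite{BG} carried to quantum channels. Our use of the arithmetic-geometric mean (AM--GM) inequality is a linearized form of their Jensen step. For the decoder we use a trace inequality of Cheng \cite{Cheng} and the usual projector tests, and we prove both facts in a few lines. Our contribution is the analysis in Lemma~\ref{lem:coding}, which applies the ratio method to two senders sharing one linear code and removes the auxiliary results listed above.

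Sec.~\ref{sec:prelim} states the problem and Sec.~\ref{sec:idea} explains the idea. The entire proof is in Secs.~\ref{sec:tests} and \ref{sec:sum}. Sec.~\ref{sec:other} deduces the coding results for CQ-PTP channels and for general functions.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base $2$. The field $\F$ has any prime power order $q$, and its addition is written $+$. We write $S(\cdot)$ for von Neumann entropy and $\chi$ for Holevo information. Negative powers of a positive semidefinite operator are taken on its support. Bold letters denote words of length $n$, and an operator indexed by words is the tensor product of the operators indexed by their letters. We use the weak law of large numbers in the following form: if $p$ is a probability mass function (PMF), $\mathbf{W}\sim p^n$ and $\delta>0$, then
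\begin{equation}
\label{eq:wlln}
\PP\big(2^{-n(H(p)+\delta)}\le p^n(\mathbf{W})\le 2^{-n(H(p)-\delta)}\big)\to1 \qquad (n\to\infty).
\end{equation}

A \emph{CQ-MAC} is a family $(\rho_{x_1x_2}:x_1\in\mathcal{X}_1,x_2\in\mathcal{X}_2)$ of density operators on a space $\mathcal{H}_Y$. Suppose that sender $j$ holds a random variable $M_j$ and the receiver wants $\varphi(M_1,M_2)$. A \emph{code} of block-length $n$ consists of deterministic encoders $e_j$ with values in $\mathcal{X}_j^n$ and a positive operator-valued measure (POVM) $\{\lambda_z\}$ on $\mathcal{H}_Y^{\otimes n}$, indexed by the values of $\varphi$. Its error probability is
\[
1-\EE\tr\big(\lambda_{\varphi(M_1,M_2)}\,\rho_{e_1(M_1)e_2(M_2)}\big).
\]
A function $f$ of a source $(S_1,S_2)$ is \emph{reconstructible} if this probability tends to zero for some sequence of codes when $(M_1,M_2)$ consists of $n$ IID copies of $(S_1,S_2)$ and $\varphi$ applies $f$ to each copy.

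\begin{definition}
\label{def:rate}
A \emph{test channel} consists of PMFs $p_{V_j}$ on $\F$ and conditional PMFs $p_{X_j|V_j}$ on $\mathcal{X}_j$, for $j=1,2$. Let $V_1,V_2$ be independent, let $U=V_1+V_2$, and put
\begin{gather*}
\rho_{v_1v_2}=\sum_{x_1,x_2}p_{X_1|V_1}(x_1|v_1)\,p_{X_2|V_2}(x_2|v_2)\,\rho_{x_1x_2},\\
\sigma_u=\sum_{v_1+v_2=u}p_{V_1}(v_1)\,p_{V_2}(v_2)\,\rho_{v_1v_2},\qquad \sigma=\sum_u\sigma_u .
\end{gather*}
Let $H(UY)=-\sum_u\tr(\sigma_u\log\sigma_u)$, $H(Y)=S(\sigma)$ and $H(U|Y)=H(UY)-H(Y)$. Finally, let
\[
H_*=\min\{H(V_1),H(V_2)\},\qquad \mathcal{R}_q=\sup\,\big[H_*-H(U|Y)\big],
\]
where the supremum is over all test channels.
\end{definition}

Writing $\sigma_u=p_U(u)\rho_u$ gives $H(U|Y)=H(U)-\chi(\{p_U;\rho_u\})$, so $\mathcal{R}_q$ is exactly the rate in \cite{APP}. We abbreviate $p_j=p_{V_j}^n$. Expanding the tensor products gives
\begin{equation}
\label{eq:average}
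\sum_{\bv_1+\bv_2=\bu}p_1(\bv_1)\,p_2(\bv_2)\,\rho_{\bv_1\bv_2}=\sigma_{\bu},\qquad \sum_{\bu}\sigma_{\bu}=\sigma^{\otimes n}.
\end{equation}

\section{The Central Idea}
\label{sec:idea}

We keep the nested coset codes of \cite{PP,APP}. The data of each sender determine a coset of a common linear code. The sum of the two cosets depends only on the sum of the data, so the receiver looks for the sum of the two selected words.

Suppose for a moment that the selected words were drawn from $p_1$ and $p_2$, independently of each other and of the generator matrices. By \eqref{eq:average}, the receiver would face a single-user problem for the operators $\sigma_{\bu}$. Let $\tau$ be its probability of success in this ideal experiment, given the words and the matrices.

In the actual code, sender $j$ selects a word of its coset with probability proportional to $p_j$. Each coset is shifted by its own uniform bias vector. Averaging over the two biases produces the ideal experiment weighted by $1/(N_1N_2)$, where $N_j$ is the rescaled $p_j$-mass of the coset through the $j$th word. The success probability is therefore at least $\EE[\tau/(N_1N_2)]$.

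One could now try to show that $N_1$ and $N_2$ concentrate near $1$, which is a covering problem. This is unnecessary. For $0\le\tau\le1$ and $N_1,N_2>0$, the AM--GM inequality gives
\begin{equation}
\label{eq:amgm}
\frac{\tau}{N_1N_2}+N_1+N_2\ \ge\ 3\tau^{1/3}\ \ge\ 3\tau .
\end{equation}
If $\tau$, $N_1$ and $N_2$ all have mean close to $1$, then the ratio has mean at least about $3-1-1=1$. The three variables depend on the same generator matrix, but their joint distribution plays no role.

\section{Binary Tests Control the Square-Root Measurement}
\label{sec:tests}

We need two facts about operators. The first is Cheng's inequality \cite{Cheng}. We prove it by expanding a square; Wilde \cite[Lemma~2.1]{Wilde} gives a related proof by the Cauchy--Schwarz inequality.

\begin{lemma}
\label{lem:square}
Let $A,B\ge0$, $\Omega=A+B$ and $\Lambda=\Omega^{-1/2}A\,\Omega^{-1/2}$. For every $0\le T\le I$,
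\[
\tr(A\Lambda)\ge\tr(AT)-\tr(BT).
\]
\end{lemma}

\begin{proof}
The support of $A$ lies in that of $\Omega$, so $\Omega^{1/2}\Lambda\Omega^{1/2}=A$. Hence
\[
0\le\tr\Big[\big(\Omega^{1/4}(\Lambda-T)\Omega^{1/4}\big)^2\Big]
=\tr(A\Lambda)-2\tr(AT)+\tr\big(\Omega^{1/2}T\Omega^{1/2}T\big).
\]
Since $\Omega^{1/2}T\Omega^{1/2}\ge0$ and $T\le I$, the last term is at most $\tr(\Omega T)=\tr(AT)+\tr(BT)$.
\end{proof}

The second fact supplies the tests $T$. They are the standard ones of \cite{Holevo,SW}, estimated in the manner of \cite{HN}.

\begin{lemma}
\label{lem:tests}
Fix a test channel and $\delta>0$. There are a sequence $\eta_n\to0$ and operators $0\le T_{\bu}\le I$, $\bu\in\F^n$, such that
\[
\sum_{\bu}\tr(\sigma_{\bu}T_{\bu})\ge1-\eta_n,\qquad
\sum_{\bu}\tr(\sigma^{\otimes n}T_{\bu})\le2^{n(H(U|Y)+2\delta)}.
\]
\end{lemma}

\begin{proof}
Let $P_{\bu}$ be the spectral projector of $\sigma_{\bu}$ for eigenvalues at least $2^{-n(H(UY)+\delta)}$. Let $\Pi$ be the spectral projector of $\sigma^{\otimes n}$ for eigenvalues at most $2^{-n(H(Y)-\delta)}$. Put $Q=I-\Pi$ and $T_{\bu}=\Pi P_{\bu}\Pi$.

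The eigenvalues of all the $\sigma_u$ together form a PMF of entropy $H(UY)$, and those of all the $\sigma_{\bu}$ form its $n$-fold product. Thus $\sum_{\bu}\tr P_{\bu}\le2^{n(H(UY)+\delta)}$. Together with $\Pi\sigma^{\otimes n}\Pi\le2^{-n(H(Y)-\delta)}I$, this gives the second bound.

For the first, expand $T_{\bu}=(I-Q)P_{\bu}(I-Q)\ge P_{\bu}-QP_{\bu}-P_{\bu}Q$. Since $\sigma_{\bu}P_{\bu}=P_{\bu}\sigma_{\bu}\le\sigma_{\bu}$, we obtain
\[
\sum_{\bu}\tr(\sigma_{\bu}T_{\bu})\ge\sum_{\bu}\tr(\sigma_{\bu}P_{\bu})-2\tr(\sigma^{\otimes n}Q).
\]
By \eqref{eq:wlln} applied to the eigenvalues, the first term on the right tends to $1$ and the second to $0$.
\end{proof}

\section{Recovering the Sum over a CQ-MAC}
\label{sec:sum}

The next lemma constructs a code for any pair of messages whose sum is likely to lie in a known set $\Z$. Only the size of $\Z$ is constrained, and not the length of the messages. The senders can therefore encode their source words directly.

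\begin{lemma}
\label{lem:coding}
Fix a test channel and $\delta>0$. There is a sequence $\epsilon_n\to0$ with the following property. Let $k,l\ge0$ be integers and let $\Z\subseteq\F^l$ be a nonempty set such that
\begin{equation}
\label{eq:window}
|\Z|\,2^{n(H(U|Y)+3\delta)}\ \le\ q^{n-k}\ \le\ 2^{n(H_*-2\delta)}.
\end{equation}
Then, for every random pair $(M_1,M_2)$ in $\F^l\times\F^l$, some code of block-length $n$ in the ensemble below recovers $M_1+M_2$ with error probability at most $\PP(M_1+M_2\notin\Z)+\epsilon_n$.
\end{lemma}

\begin{proof}
Write $L=q^{n-k}$. Every sum over $a$ runs over $\F^k$, so repeated codewords are counted with multiplicity.

\step{Distribution of the Random Code}
Let $G_I\in\F^{k\times n}$, $G_O\in\F^{l\times n}$ and $\bb_1,\bb_2\in\F^n$ be independent and uniform. Define the nested coset codes of the senders and of the receiver by
\[
\bv_j(a,m)=aG_I+mG_O+\bb_j,\qquad \bu(a,z)=aG_I+zG_O+\bb_1+\bb_2 .
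\]

\step{Encoding Rule}
Independently for each $j$ and each $m\in\F^l$, draw an index $a$ with probability proportional to $p_j(\bv_j(a,m))$, taking $a=0$ if all these weights vanish. Then draw $e_j(m)$ from $p_{X_j|V_j}^n(\cdot\,|\bv_j(a,m))$. These draws are part of the construction, so every realization of the code has deterministic encoders.

\step{Decoding POVM}
Let
\[
\Omega=\sum_{z\in\Z}\sum_a\sigma_{\bu(a,z)},\qquad
\lambda_z=\sum_a\Omega^{-1/2}\sigma_{\bu(a,z)}\Omega^{-1/2}\quad(z\in\Z),
\]
and let $\lambda_z=0$ for $z\notin\Z$. These operators sum to the projector onto the support of $\Omega$. Add the complementary projector to any one of them to obtain a POVM.

\step{Averaging over the Biases}
Fix $m_1,m_2$ with $z=m_1+m_2\in\Z$. Let $P_c$ be the probability that the receiver outputs $z$ when these messages are sent, averaged over the code. For $\bv,\bu\in\F^n$ define
\begin{gather*}
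N_j(\bv)=L\sum_a p_j(\bv+aG_I),\qquad
\Omega(\bu)=\sum_{z'\in\Z}\sum_a\sigma_{\bu+aG_I+(z'-z)G_O},\\
\Lambda(\bu)=\Omega(\bu)^{-1/2}\,\sigma_{\bu}\,\Omega(\bu)^{-1/2}.
\end{gather*}
These depend on the matrices but not on the biases. Since $\sigma_{\bu}\le\Omega(\bu)$, we have $0\le\Lambda(\bu)\le I$.

Condition on $G_I$ and $G_O$. Fix indices $a_1,a_2$ and words $\bv_1,\bv_2$ with $p_j(\bv_j)>0$. Consider the event that, for both $j$, we have $\bv_j(a_j,m_j)=\bv_j$ and the index drawn for $m_j$ is $a_j$. The first requirement fixes $\bb_j$, so the event has probability
\[
\prod_{j=1}^2 q^{-n}\,\frac{L\,p_j(\bv_j)}{N_j(\bv_j)}
= q^{-2k}\,\frac{p_1(\bv_1)\,p_2(\bv_2)}{N_1(\bv_1)\,N_2(\bv_2)}.
\]
On this event $\bu(a_1+a_2,z)=\bv_1+\bv_2$. Shifting the index $a$ then shows that $\Omega=\Omega(\bv_1+\bv_2)$, and hence $\lambda_z\ge\Lambda(\bv_1+\bv_2)$. The POVM does not depend on the draws of $e_1(m_1)$ and $e_2(m_2)$, and the output state averaged over those draws is $\rho_{\bv_1\bv_2}$.

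The events for different $(a_1,a_2,\bv_1,\bv_2)$ are disjoint, and there are $q^{2k}$ pairs $(a_1,a_2)$. Summing over the events and averaging over the matrices gives
\begin{equation}
\label{eq:ratio}
P_c\ \ge\ \EE\left[\frac{\tau}{N_1(\bV_1)\,N_2(\bV_2)}\right],\qquad
\tau=\tr\big(\rho_{\bV_1\bV_2}\,\Lambda(\bV_1+\bV_2)\big)\in[0,1].
\end{equation}
Here $\bV_1\sim p_1$ and $\bV_2\sim p_2$ are independent of each other and of $(G_I,G_O)$.

\step{Error Analysis}
If $(a,d)\ne(0,0)$, then $aG_I+dG_O$ is uniform on $\F^n$. In $N_j(\bv)$ and in $\Omega(\bu)$, every term except the unshifted one is thus evaluated at a uniform word. For fixed $\bv$ and $\bu$, it follows that
\begin{equation}
\label{eq:moments}
\EE\,N_j(\bv)\le L\,p_j(\bv)+1,\qquad
\EE\big[\Omega(\bu)-\sigma_{\bu}\big]\le\frac{|\Z|}{L}\,\sigma^{\otimes n}.
\end{equation}
We use \eqref{eq:average}, then Lemma~\ref{lem:square} with $A=\sigma_{\bu}$, $B=\Omega(\bu)-\sigma_{\bu}$ and $T=T_{\bu}$, and then \eqref{eq:moments}, to get
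\[
\EE\,\tau=\sum_{\bu}\EE\tr\big(\sigma_{\bu}\Lambda(\bu)\big)
\ge\sum_{\bu}\tr(\sigma_{\bu}T_{\bu})-\frac{|\Z|}{L}\sum_{\bu}\tr(\sigma^{\otimes n}T_{\bu})
\ge1-\eta_n-2^{-n\delta}.
\]
The last step is Lemma~\ref{lem:tests} together with the left inequality in \eqref{eq:window}.

Let $\mathcal{E}$ be the event that $p_j(\bV_j)\le2^{-n(H(V_j)-\delta)}$ for both $j$. By \eqref{eq:wlln}, $\PP(\mathcal{E}^c)\to0$. Since $\mathcal{E}$ depends only on the words, \eqref{eq:moments} and the right inequality in \eqref{eq:window} give $\EE[\mathbf{1}_{\mathcal{E}}N_j(\bV_j)]\le1+2^{-n\delta}$. Restricting the expectation in \eqref{eq:ratio} to $\mathcal{E}$ and applying \eqref{eq:amgm}, we conclude that
\begin{align*}
P_c&\ge\EE\big[\mathbf{1}_{\mathcal{E}}\big(3\tau-N_1(\bV_1)-N_2(\bV_2)\big)\big]\\
&\ge3\,\EE\,\tau-3\,\PP(\mathcal{E}^c)-2\big(1+2^{-n\delta}\big)\ \ge\ 1-\epsilon_n,
\end{align*}
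where $\epsilon_n=3\eta_n+3\,\PP(\mathcal{E}^c)+5\cdot2^{-n\delta}$ depends only on $n$, $\delta$ and the test channel.

This holds for every pair of messages with sum in $\Z$. The error probability averaged over the ensemble is therefore at most $\PP(M_1+M_2\notin\Z)+\epsilon_n$, and some realization does at least as well.
\end{proof}

We can now prove the main result. Part (i) is the message-sum rate of \cite[Lemma~1]{APP}, and part (ii) is \cite[Thm.~2]{APP}.

\begin{theorem}
\label{thm:main}
Consider a CQ-MAC with finite input alphabets and a finite-dimensional output, and let $q$ be a prime power.
\begin{itemize}
\item[(i)] If $\limsup_n\frac{l(n)}{n}\log q<\mathcal{R}_q$, then for any sequence of random pairs $(M_1,M_2)$ in $\F^{l(n)}\times\F^{l(n)}$, there are codes of block-length $n$ that recover $M_1+M_2$ with error probability tending to zero.
\item[(ii)] If a source $(S_1,S_2)$ on $\F\times\F$ satisfies $H(S_1+S_2)<\mathcal{R}_q$, then $S_1+S_2$ is reconstructible.
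\end{itemize}
\end{theorem}

\begin{proof}
Choose $R$ strictly between the two sides of the assumed inequality. For (i), let $\Z=\F^{l(n)}$. For (ii), let $l=n$, let $M_j$ be the source word of sender $j$, and let $\Z=\{\mathbf{z}:p_{S_1+S_2}^n(\mathbf{z})\ge2^{-nR}\}$. In both cases $|\Z|\le2^{nR}$ for large $n$. Also $\PP(M_1+M_2\notin\Z)\to0$, by \eqref{eq:wlln} in case (ii).

Choose a test channel and $\delta>0$ with $R+6\delta\le H_*-H(U|Y)$. Let $k=n-\lfloor n(H_*-2\delta)/\log q\rfloor$, which is nonnegative because $H_*\le\log q$. The right inequality in \eqref{eq:window} then holds. The left one holds for large $n$, because
\[
q^{n-k}\ \ge\ q^{-1}\,2^{n(H_*-2\delta)}\ \ge\ q^{-1}\,2^{n\delta}\cdot|\Z|\,2^{n(H(U|Y)+3\delta)}.
\]
Lemma~\ref{lem:coding} completes the proof.
\end{proof}

\begin{remark}
Keeping the selection probabilities in \eqref{eq:ratio} also matters for the rate. The displayed estimates in \cite[Sec.~V]{APP} bound them by $1$ and require $(3k+l)\log q<n[3\log q-H(V_1)-H(V_2)-H(U|Y)]$. Combined with the covering condition $k\log q\ge n(\log q-H_*)$, this falls short of $H_*-H(U|Y)$ by $|H(V_1)-H(V_2)|$. Lemma~\ref{lem:coding} attains the stated rate for every test channel.
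\end{remark}

\section{Recovering Single Messages and Arbitrary Functions}
\label{sec:other}

In \cite{APP}, the fact that nested coset codes achieve the capacity of a CQ-PTP channel is proved separately, as Theorem~1. Here it is a special case of Lemma~\ref{lem:coding}.

\begin{prop}
Let $(\rho_v:v\in\F)$ be a CQ-PTP channel, let $p_V$ be a PMF on $\F$, and write $\chi=\chi(\{p_V;\rho_v\})$. Suppose that $k=k(n)$ and $l=l(n)$ satisfy
\[
\liminf_n\frac{k\log q}{n}>\log q-H(V),\qquad
\limsup_n\frac{(k+l)\log q}{n}<\log q-H(V)+\chi .
\]
Then there are codes for a uniform message $m\in\F^l$ whose error probability tends to zero and whose codewords have the form $e(m)=a_mg_I+mg_O+\bb$, with $a_m\in\F^k$, $g_I\in\F^{k\times n}$, $g_O\in\F^{l\times n}$ and $\bb\in\F^n$.
\end{prop}

\begin{proof}
Consider the CQ-MAC $\rho_{x_1}\otimes|x_2\rangle\langle x_2|$ with inputs in $\F$. Take $X_j=V_j$, with $V_1\sim p_V$ and $V_2$ uniform. Then $H_*=H(V)$ and $H(U|Y)=H(V)-\chi$, so \eqref{eq:window} holds with $\Z=\F^l$ for small $\delta$ and large $n$. Apply Lemma~\ref{lem:coding} with $M_1$ uniform and $M_2=0$. The encoder $e_1$ has the required form. The second output register holds the fixed word $e_2(0)$, which the receiver can prepare itself.
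\end{proof}

\begin{prop}
\label{prop:function}
Suppose that $f(s_1,s_2)=g(h_1(s_1)+h_2(s_2))$, where $h_1$ and $h_2$ take values in $\F$. If $H(h_1(S_1)+h_2(S_2))<\mathcal{R}_q$, then $f$ is reconstructible.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) to the source $(h_1(S_1),h_2(S_2))$, and apply $g$ to each decoded letter.
\end{proof}

Proposition~\ref{prop:function} corresponds to \cite[Prop.~2]{APP}, where the condition is printed with a non-strict inequality. The following example shows that the inequality must be strict.

\begin{example}
Let $q=4$, and let $\rho_{x_1x_2}=|x_1+x_2\rangle\langle x_1+x_2|$ with $x_1,x_2\in\mathcal{F}_2$. Take $V_j$ uniform and $X_j=\phi(V_j)$, where $\phi:\mathcal{F}_4\to\mathcal{F}_2$ is additive and onto. Then $H_*-H(U|Y)=2-1=1$. Let $S_2=0$, and let $S_1$ take exactly three values and have entropy $1$, so that equality holds for $f=S_1+S_2$.

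Every POVM on the output satisfies $\sum_z\tr\lambda_z=2^n$. Source words of probability at most $2^{-n}/n$ thus contribute at most $1/n$ to the success probability. Since $S_1$ is not uniform on its support, the central limit theorem shows that the remaining words have total probability tending to $1/2$. Hence $f$ is not reconstructible.
\end{example}

\end{document}
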